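# The Expressive Power of Parametric Linear Dynamic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Dynamic Logic (LDL) is as expressive as monadic second-order logic (MSO) over infinite words. We ask whether this remains true in the presence of time bounds. To this end, we compare Parametric LDL (PLDL) with MSO extended by parameterized upper bounds on distances, where bounds occur positively in both logics.

With one parameter, PLDL is expressively complete up to an arbitrarily small relative error. For every sentence and every $\varepsilon>0$ there is a positive PLDL formula that, with time measured in units of some fixed number $m$ of steps, expresses the sentence up to a factor $1+\varepsilon$ in the bound. Hence, on finite words, positive PLDL with one parameter defines exactly the regular temporal cost functions. The error is unavoidable: a simple scheduling property is expressed exactly by no PLDL formula, and its optimal error for the unit $m$ is $\Theta(1/m)$. With two parameters, completeness fails: we give a sentence that no positive formula expresses, even up to an arbitrary distortion of the bounds.

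## 1 Introduction

Linear Dynamic Logic (LDL) [6, 16] guards the temporal operators of LTL by regular expressions. Its main attraction is expressive completeness: it defines exactly the $\omega$-regular languages, and therefore the same languages as monadic second-order logic (MSO) [3].

Faymonville and Zimmermann [7] added time bounds to LDL in the manner of Parametric LTL [1] and PROMPT-LTL [13]. In the resulting logic PLDL, the formula $\langle r\rangle_{\le x}\varphi$ asks for a match of $r$ that takes at most $x$ steps and is followed by $\varphi$. They solve model checking and realizability by the alternating color technique [13], which trades the bounds for a coloring of the word and so leads back to $\omega$-regular languages. Later work added costs [17] and robustness [15]. These results translate *out of* the logic. They do not say which timing properties can be written *in* it, that is, whether the reason for choosing LDL survives the addition of parameters.

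The natural yardstick is MSO with atoms $t\le s+x$ that occur positively. As an example, suppose that time is divided into frames and that some time points are idle. A maintenance job has to be run once per frame, at an idle time, with at most $x$ steps between consecutive runs. In MSO one simply quantifies over the schedule. In PLDL, a regular expression can guess a schedule, but a bound cannot be attached to a subexpression under a star. It can only be placed in a test, and a test does not see what the surrounding expression guesses later. For the same reason, it is unclear how a formula could guess a coloring.

The closest earlier work belongs to the theory of regular cost functions, which identifies functions that are bounded on the same sets of words. Colcombet, Kuperberg and Lombardy [5] characterized the *temporal* cost functions on finite words by desert automata [2, 8], by clocks, and algebraically. Kuperberg [10] pointed out that parametric temporal logics belong to this class. He proved a completeness theorem for a different logic, which counts non-consecutive events and captures the aperiodic cost functions; see [12] for infinite words. In real time, Krishna, Madnani and Pandya [9] showed that metric temporal logic with regular modalities corresponds to one-clock alternating automata with loop-free resets, and they add fixed points to capture all such automata. To our knowledge, no completeness theorem for PLDL was known, even up to an arbitrary distortion of the bound.

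Our main result reverses the alternating color technique. Every sentence with one parameter is expressed by a positive PLDL formula up to a factor $1+\varepsilon$, after a change of the time unit (Theorem 1). Thus, second-order quantification and references to the past add almost nothing to the one-parameter logic. We also obtain a decidable characterization of the cost functions on finite words that it defines (Corollary 1).

We then show that the restrictions are necessary. The scheduling property above is not expressible exactly, and we determine the trade-off between the error and the time unit up to a constant factor (Theorem 3). For two parameters, positive PLDL is incomplete, however much the bounds are distorted (Theorem 4). This contrasts with model checking and realizability, where all diamond parameters can be merged into one.

The translation uses Colcombet's deterministic factorization theorem [4] and the ranks of Kupferman and Vardi [14]. Its core is an exchange argument which normalizes runs so that all but boundedly many of their choices become visible to tests. The two-parameter counterexample shares with Kuperberg's work on positive first-order logic [11] the idea of misleading a positive formula by superimposing several words.

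## 2 PLDL and Its Monadic Counterpart

Fix a finite set $P$ of propositions and let $\Sigma=2^P$. Formulas and *guards* of PLDL are given by

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle r\rangle\varphi\mid[r]\varphi\mid\langle r\rangle_{\le x}\varphi\mid[r]_{\le x}\varphi,$$
$$r::=\phi\mid\varphi?\mid r+r\mid r;r\mid r^*,$$

where $\phi$ is propositional and $x$ is a variable. They are evaluated on a word $w\in\Sigma^\omega$ under a valuation $\alpha$ of the variables in $\mathbb N$.

The guard $\phi$ matches the interval $[n,n+1)$ if $w_n\models\phi$. The test $\theta?$ matches $[n,n)$ if $\theta$ holds at $n$. The other operations have their usual meaning. The formula $\langle r\rangle\theta$ holds at $n$ if $r$ matches some interval $[n,n')$ such that $\theta$ holds at $n'$. We call this interval a *witness*. The formula $[r]\theta$ requires $\theta$ at the end of every match from $n$. The subscript $\le x$ restricts attention to matches of length at most $\alpha(x)$. By Kleene's theorem, we may regard a guard as a finite automaton whose transitions carry propositional formulas or tests.

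The formula ${\sim}\theta:=[\theta?]\mathtt{ff}$ is the negation of $\theta$. So monotonicity in the parameters [7, Lemma 2] requires a condition on the tests inside boxes.

**Definition 1.** A formula is *positive* if it has no parameterized box and every parameterized diamond lies inside the guards of an even number of boxes. A guard is positive if all its tests are.

Positive formulas belong to the fragment $\mathrm{PLDL}_\Diamond$ of [7], and they subsume PROMPT-LTL. Let $\mathrm{MSO}_\Diamond$ be MSO over $\omega$-words with additional atoms $t\le s+x$, for positions $s,t$, which must occur under an even number of negations. For a formula or sentence $\Phi$, let $\mathcal L_\alpha(\Phi)$ be the set of its models under $\alpha$. We often write the values of the variables in place of $\alpha$, rounding down if necessary.

**Example 1.** Let the proposition $\mathit{frame}$ mark the first position of each frame. The sentence $\Phi_{\rm sch}$ says that position $0$ and infinitely many others start a frame, and that there is a set $T$ of positions labeled $\mathit{idle}$ such that

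- every frame contains exactly one element of $T$, and
- consecutive elements $s<t$ of $T$ satisfy $t\le s+x$.

**Lemma 1.** *Every positive formula is equivalent, under all valuations, to an $\mathrm{MSO}_\Diamond$ sentence.*

*Proof.* A match is described by guessing a run of the automaton for the guard, and the tests occur positively in this description. A diamond uses the description positively, conjoined with an atom $t\le s+x$ if it is parameterized. A box uses it under one negation. ∎

In particular, both kinds of formulas remain true when the parameters grow. We study the converse of Lemma 1.

**Definition 2.** Let $\Phi$ be a sentence and $\psi$ a formula, both with the single variable $x$, and let $m\ge1$ be an integer. We say that $\psi$ is an *$(m,\varepsilon)$-approximation* of $\Phi$ if
$$\mathcal L_{mk}(\Phi)\subseteq\mathcal L_k(\psi)\subseteq\mathcal L_{(1+\varepsilon)mk}(\Phi)\qquad\text{for all }k\ge1.$$

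### 2.1 The Alternating Color Technique and Desert Automata

A *desert automaton* $\mathfrak A$ is a non-deterministic automaton with a finite state set $Q$ and an initial state $q_0$, in which each transition may be marked as a *tick*, as *accepting*, or both. Parallel transitions are allowed. A *pause* of a run is a maximal stretch without ticks. The language $\mathcal L_K(\mathfrak A)$ consists of the words having a run from $q_0$ with infinitely many accepting transitions and no pause longer than $K$.

The next lemma is the alternating color technique, with ticks in place of color changes.

**Lemma 2** (cp. [5, 7, 13])**.** *For every $\mathrm{MSO}_\Diamond$ sentence $\Phi$ with one variable and every $n\ge1$, one can construct a desert automaton $\mathfrak A$ with $\mathcal L_{nK}(\Phi)\subseteq\mathcal L_K(\mathfrak A)\subseteq\mathcal L_{(n+1)(K+1)}(\Phi)$ for all $K\ge1$.*

*Proof.* Replace each atom $t\le s+x$ by "$[s,t)$ contains at most $n$ elements of $T$", where $T$ is a free set variable. Translate the result into a Büchi automaton, and read the membership bit of $T$ as the tick mark.

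If $T$ consists of the multiples of $K$, then every interval of length at most $nK$ contains at most $n$ ticks. If all pauses have length at most $K$, then every interval with at most $n$ ticks has length at most $(n+1)(K+1)$. The inclusions follow because the atoms occur positively. ∎

## 3 From Desert Automata to PLDL

In this section we prove completeness for one parameter.

**Theorem 1.** *For every $\mathrm{MSO}_\Diamond$ sentence $\Phi$ with one variable and every rational $\varepsilon>0$, one can construct an $m$ and a positive $(m,\varepsilon)$-approximation of $\Phi$.*

It follows from a sharper statement about automata.

**Theorem 2.** *For every desert automaton $\mathfrak A$ one can compute a constant $c$, and for every $M\ge1$ a positive formula $\psi$ with one variable, such that*
$$\mathcal L_{Mk}(\mathfrak A)\subseteq\mathcal L_k(\psi)\subseteq\mathcal L_{(M+c)k}(\mathfrak A)\qquad\text{for all }k\ge1.$$

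Throughout the section, $k\ge1$ is the value of $x$. None of the constructions depends on $k$.

We begin with two facts about the logic. A *chain* is a finite sum of finite products of expressions $r$ and $r_{\le x}$, where $r$ is a positive guard and $r_{\le x}$ matches the matches of $r$ of length at most $k$. Chains are closed under sum and product, but we never iterate them. For a chain $\chi$ and a positive formula $\theta$, nested diamonds express $\langle\chi\rangle\theta$ as a positive formula.

**Lemma 3.** *Let $L\subseteq\Sigma^*$ be regular.*

1. *For every $a\in\mathbb N$, some chain matches exactly the intervals of length at most $ak$ that are labeled by a word in $L$.*
2. *If $L$ is prefix-free and $\chi$ is a chain, then some positive guard matches exactly those matches of $\chi$ that are labeled by a word in $L$.*

*Proof.* Fix a deterministic automaton for $L$.

(1) For $a=0$, use $\mathtt{tt}?$ or $\mathtt{ff}?$. Otherwise, cut the interval into $a$ possibly empty parts of length at most $k$, and sum over the states at the cuts.

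(2) Intersect each factor of $\chi$ with the automaton, and sum over the states between the factors. This gives a chain $\chi'$ with the required matches. Let $r_L$ be a test-free guard for $L$. It has at most one match from each position, so $(\langle\chi'\rangle\mathtt{tt})?\,;r_L$ has the same matches as $\chi'$. ∎

The second fact concerns infinite iteration. We have to avoid determinization, which would destroy positivity.

**Lemma 4.** *For every positive guard $r$ there is a positive formula $\mathrm{rep}(r)$ that holds at $n_0$ if and only if there are positions $n_0<n_1<\cdots$ such that $r$ matches every $[n_i,n_{i+1})$.*

*Proof.* Take an automaton for $r$ and add *restart* transitions, which consume nothing, from its final states to its initial state. A *step* is a sequence of tests and restarts followed by one letter transition. Let $U$ be the set of pairs of a state and a bit. For $u=(q,b)$ and $u'=(q',b')$, let $\tau_{u,u'}$ say that a step from $q$ to $q'$ is possible at the current position, using a restart if $b'=1$. This is a positive Boolean combination of tests and literals.

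Consider the graph on $U\times\mathbb N$ with an edge from $(u,n)$ to $(u',n+1)$ whenever $\tau_{u,u'}$ holds at $n$. A vertex is *marked* if its bit is $1$, and *good* if some path from it visits infinitely many marked vertices. We have to express that the initial state with bit $0$ is good at the current position.

Following [14], let $V_0$ be the set of all vertices, and define:

- $V_{2i+1}$ is the set of vertices that start an infinite path inside $V_{2i}$;
- $V_{2i+2}$ is the set of vertices that start a non-empty path inside $V_{2i+1}$ ending in a marked vertex.

These sets decrease, and all of them contain the good vertices. Suppose that $v\in V_{2|U|+1}$ is not good, and let $G$ be the set of vertices reachable from $v$. For each $i<|U|$, the non-empty set $G\cap V_{2i+1}$ contains a vertex outside $V_{2i+2}$, since otherwise we could concatenate paths to show that $v$ is good. This vertex starts an infinite path inside $V_{2i+1}$, and that path avoids $V_{2i+2}$. So at almost all positions, $G\cap V_{2i+2}$ has fewer vertices than $G\cap V_{2i}$. Hence $G\cap V_{2|U|}$ is finite, which contradicts $v\in V_{2|U|+1}$. Thus $V_{2|U|+1}$ is the set of good vertices.

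We now construct positive formulas $\theta_{i,u}$ that hold at $n$ exactly if $(u,n)\in V_i$, starting with $\theta_{0,u}=\mathtt{tt}$. The formula $\theta_{2i+2,u}$ is a diamond whose guard follows a path and tests the formulas $\tau$ and $\theta_{2i+1}$ along it.

For odd indices we use König's lemma. We have $(u,n)\notin V_{2i+1}$ if and only if there are subsets $X_n=\{u\},X_{n+1},\dots,X_{n'}=\emptyset$ of $U$ such that
$${\sim}(\theta_{2i,u_1}\wedge\tau_{u_1,u_2})\text{ holds at }t\qquad\text{whenever }n\le t<n',\ u_1\in X_t,\ u_2\notin X_{t+1}.$$
Such sequences are guessed by a guard $r'$ with these negated tests. We let $\theta_{2i+1,u}=[r']\mathtt{ff}$. The earlier formulas now lie inside two further box guards, so this formula is positive. ∎

Now fix $\mathfrak A$. For $u\in\Sigma^+$, let $\mu(u)$ be the set of tuples $(p,q,t,f)$ describing the runs on $u$: such a run leads from $p$ to $q$, and the bits $t$ and $f$ tell whether it contains a tick and an accepting transition. Then $\mu$ is a morphism into a finite semigroup. We use the following consequence of Colcombet's theorem on forward Ramseyan splits.

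**Proposition 1** ([4])**.** *For every morphism $\mu$ from $\Sigma^+$ into a finite semigroup, one can construct a deterministic finite automaton $\mathfrak D$ whose states carry levels in some set $\{1,\dots,h\}$, with the following property. Given a word $w$, let $s(n)$ be the level of the state reached after $w_0\cdots w_{n-1}$. Call $i<j$ neighbors if $s(i)=s(j)\ge s(n)$ for all $i<n<j$. If $i<j<j'$ are pairwise neighbors, then $\mu(w[i,j))=\mu(w[i,j'))$.*

For the moment, assume that extra propositions display at each position $n$ the state of $\mathfrak D$ reached after $w_0\cdots w_{n-1}$. We remove them at the end. An *$\ell$-piece* is a non-empty interval $[i,j)$ with $s(j)\ge\ell$ and $s(n)<\ell$ for $i<n<j$. With the extra propositions, the $\ell$-pieces are described by a prefix-free regular language.

Suppose that a finite or infinite interval is cut into finite non-empty *segments*. The cutting is *descending* if the levels of the inner cuts never increase and inner cuts of equal level are neighbors. Given a run, a segment is *silent* if it contains no tick. A *silent group* is a maximal sequence of consecutive silent segments.

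Silent groups are the obstacle to our translation, because a test cannot tell where they end. We show that boundedly many suffice. Let $B=h(|Q|+1)+1$.

**Lemma 5.** *Consider a descending cutting of an interval and a run on it, which has infinitely many ticks if the interval is infinite. The run can be changed on silent segments so that at most $B$ silent groups remain. The states at the cuts are preserved, and every segment that contained an accepting transition still does.*

*Proof.* For each silent segment, check whether it has a run between the same two states that contains a tick, and that contains an accepting transition if the present run does. If so, substitute that run.

Every remaining silent group is finite, and we consider its last segment. There are at most $h+1$ segments whose endpoints are not two inner cuts of equal level. They account for at most $h+1$ groups.

Suppose that two of the other groups end with segments $[i,j)$ and $[i',j')$, where $j<j'$ and $s(j)=s(j')$, and that the run has the same state $q$ at $j$ and at $j'$. Let $p$ be its state at $i$. The run on $[i,j')$ leads from $p$ to $q$. It contains a tick, because the segment starting at $j$ is not silent. It contains an accepting transition if the run on $[i,j)$ does. Since $i,j,j'$ are neighbors, Proposition 1 gives a run with the same properties on $[i,j)$. Then this segment would have been changed, a contradiction. So there are at most $h|Q|$ other groups. ∎

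The change keeps all existing ticks. Hence every new pause lies within an old one, and the initial and final pauses do not grow.

Next, fix $M$. We describe runs by words over a finite alphabet of *items*. Below, $p,q\in Q$, $f\in\{0,1\}$, and $a,b\in\{0,\dots,M\}$.

- An interval *realizes the ticking item* $(p,q,f,a,b)$ *with error* $c$ if it has a run from $p$ to $q$ that contains a tick, and an accepting transition if $f=1$, such that the initial pause has length at most $(a+c)k$, the final pause at most $(b+c)k$, and every other pause at most $(M+c)k$. Initial and final pauses may be empty.
- An interval *realizes the silent item* $(p,q,f,a)$ if it has length at most $ak$ and a tick-free run from $p$ to $q$, which contains an accepting transition if $f=1$.

In a sequence of items, the *load* between two successive ticking items is the sum of the number $b$ of the first, the number $a$ of the second, and the numbers $a$ of the silent items between them. The initial and the final load are defined in the same way, with one ticking item missing.

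A finite or infinite sequence is *admissible* if the states of consecutive items fit together, it has a ticking item, it has at most $B$ silent items, no two of which are adjacent, and all its loads are at most $M+2$. This is a regular, respectively $\omega$-regular, condition. We make three observations.

**(A)** Consider a run with a tick and no pause longer than $Mk$, and a cutting with at most $B$ silent groups. Describe each non-silent segment by a ticking item and each silent group by a silent item, dividing lengths by $k$ and rounding up. These items are realized with error $0$. Each load comes from a pause split into at most three parts, so a pause of length at most $ak$ has load at most $a+2$. Hence the sequence is admissible.

**(B)** Conversely, suppose that consecutive intervals realize the items of an admissible sequence, the ticking ones with error $c$. Concatenate their runs. A pause corresponding to a load $a$ has length at most $(a+2c)k$, and every other pause has length at most $(M+c)k$.

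**(C)** Suppose that we have a positive guard for every ticking item. A regular set $\mathcal S$ of finite sequences with at most $B$ silent items is a finite union of products $L_0J_1L_1\cdots J_nL_n$, where the $J_i$ are silent items and the $L_i$ are regular sets of sequences of ticking items. Substitute the given guards for the ticking items, and the chains from Lemma 3.1 for the silent items. No silent item occurs under a star, so the result is a chain $\chi_{\mathcal S}$. If $\mathcal S$ uses no silent items, it is a positive guard.

**Lemma 6.** *For every $\ell\le h$ and every ticking item $I$, there is a positive guard $r^\ell_I$ that matches all $\ell$-pieces realizing $I$ with error $0$, and matches only intervals realizing $I$ with error $c_\ell=2^\ell-2$.*

*Proof.* A $1$-piece is a single letter, so a propositional formula suffices for $\ell=1$.

For the induction step, let $I=(p,q,f,a,b)$. Let $\mathcal S$ consist of the finite admissible sequences from $p$ to $q$ that have initial load at most $a+2$, final load at most $b+2$, and an item with bit $1$ if $f=1$. Form $\chi_{\mathcal S}$ from the guards for level $\ell$. Restrict it to $(\ell+1)$-pieces by Lemma 3.2, and let $r_I^{\ell+1}$ be the resulting guard.

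By (B), each match realizes $I$ with error $2c_\ell+2=c_{\ell+1}$.

Conversely, let an $(\ell+1)$-piece realize $I$ with error $0$. Cut it at its inner positions of level $\ell$. This cutting is descending, and its segments are $\ell$-pieces. Apply Lemma 5 to the realizing run, and then (A). We obtain a sequence in $\mathcal S$. By the induction hypothesis, the non-silent segments are matched by the guards of their items. So $\chi_{\mathcal S}$ matches the piece. ∎

*Proof of Theorem 2.* For a ticking item $I$, use the guard $r_I^1+\dots+r_I^h$. Consider the infinite admissible sequences that start in $q_0$ and have infinitely many items with bit $1$. They form an $\omega$-regular set, hence a finite union of sets $\mathcal S_i\mathcal T_i^\omega$ with $\mathcal S_i,\mathcal T_i$ regular and non-empty, and with the empty sequence not in $\mathcal T_i$. As the number of silent items is at most $B$, none occurs in $\mathcal T_i$, and at most $B$ occur in each member of $\mathcal S_i$. Define
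$$\psi=\bigvee_i\langle\chi_{\mathcal S_i}\rangle\,\mathrm{rep}(\chi_{\mathcal T_i}).$$
By Lemma 6 and (B), every model of $\psi$ lies in $\mathcal L_{(M+c)k}(\mathfrak A)$, where $c=2c_h+2$ does not depend on $M$.

Now let $w\in\mathcal L_{Mk}(\mathfrak A)$. Put $n_0=0$, and let $n_{i+1}$ be the first position after $n_i$ whose level is maximal among the positions after $n_i$. This cutting is descending, and $[n_i,n_{i+1})$ is an $s(n_{i+1})$-piece. Lemma 5 and (A) yield a sequence in some $\mathcal S_i\mathcal T_i^\omega$, and Lemma 6 shows that $w$ satisfies $\psi$.

It remains to remove the extra propositions. For each subformula $\theta$ and each state $d$ of $\mathfrak D$, we define a formula $\theta^d$ over $P$ that agrees with $\theta$ at the positions where $\mathfrak D$ is in state $d$. Extra propositions are replaced by their truth values in $d$, and Boolean operators are kept.

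Let $r^{d,d'}$ be the product of the automaton for $r$ with $\mathfrak D$, leading from $d$ to $d'$, in which a test $\eta?$ taken in state $d''$ is replaced by $\eta^{d''}?$. Put
$$(\langle r\rangle\theta)^d=\bigvee_{d'}\langle r^{d,d'}\rangle\theta^{d'},\qquad([r]\theta)^d=\bigwedge_{d'}[r^{d,d'}]\theta^{d'},$$
and treat parameterized diamonds like the others, keeping their bound. This preserves positivity. The required formula is $\psi^d$ for the initial state $d$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with some $n$, then Theorem 2 with some $M$, and put $m=nM$. For $k\ge1$ we obtain
$$\mathcal L_{mk}(\Phi)\subseteq\mathcal L_k(\psi)\subseteq\mathcal L_{(n+1)(M+c+1)k}(\Phi).$$
The ratio of the two outer bounds is $(1+\frac1n)(1+\frac{c+1}M)$. Choose first $n$, which determines $c$, and then $M$, so that it is at most $1+\varepsilon$. ∎

We can now locate the logic in the theory of cost functions. Let $\#$ be a fresh letter. A positive formula $\psi$ with one variable defines the function that maps a finite word $u$ to $\inf\{k\mid u\#^\omega\in\mathcal L_k(\psi)\}$. Two functions are *equivalent* if they are bounded on the same sets of words.

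By [5], the regular temporal cost functions are, up to equivalence, those defined by desert automata on finite words, where the value of $u$ is the least bound on the pauses of an accepting run. It is also shown there that one can decide whether a regular cost function is temporal.

**Corollary 1.** *A function on finite words is equivalent to one defined by a positive formula with one variable if and only if it is a regular temporal cost function. It is decidable whether a given regular cost function has this property.*

*Proof.* Given a desert automaton on finite words, let its final states move on $\#$ to a new state with a ticking, accepting $\#$-loop. Then apply Theorem 2.

Conversely, Lemmas 1 and 2 turn a formula into a desert automaton on infinite words. Declare a state final if it starts a run on $\#^\omega$ with infinitely many ticks and accepting transitions. These runs can be chosen ultimately periodic, so the least bounds on $u$ and on $u\#^\omega$ differ by at most a constant. ∎

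## 4 Exact Bounds

In this section we show that neither the error nor the change of unit can be removed from Theorem 1. The lower bounds hold for all PLDL formulas, positive or not.

**Theorem 3.** *Let $\Phi_{\rm sch}$ be the sentence from Example 1.*

1. *For every PLDL formula $\psi$, with any number of variables, there is a $K$ such that $\mathcal L_\alpha(\psi)\ne\mathcal L_K(\Phi_{\rm sch})$ for all $\alpha$.*
2. *If $\Phi_{\rm sch}$ has an $(m,\varepsilon)$-approximation, then $\varepsilon\ge1/m$.*
3. *There is a constant $c$ such that $\Phi_{\rm sch}$ has a positive $(m,c/m)$-approximation for every $m$.*

The reason is that a formula carries only a bounded amount of information over a long distance, whatever the valuation. Let $\psi$ have *depth* $e$, which is the nesting depth of its temporal operators, including those in tests. Let $A$ be an upper bound on the values of its variables under $\alpha$.

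The *record* of a word $z$ has one entry for each unparameterized subformula $\langle r\rangle\theta$ or $[r]\theta$ of $\psi$. If that subformula has depth $j$, the entry is a set of states of the automaton for $r$. It contains the states from which, starting at position $(e-j)A$ of $z$, a match can be completed at a position where $\theta$ holds (for a diamond) or fails (for a box). The number $C$ of possible records depends only on $\psi$.

**Lemma 7.** *If $z$ and $z'$ agree at the positions $0,\dots,eA$ and have the same record, then $uz$ and $uz'$ agree on $\psi$ for every finite word $u$.*

*Proof.* Let $n_j=|u|+(e-j)A$. We show by induction that subformulas of depth at most $j$ have the same truth values in both words at all positions up to $n_j$. Literals and Boolean operators are clear.

A parameterized operator of depth $j$ inspects only letters and formulas of smaller depth, at positions up to $n_j+A=n_{j-1}$. For an unparameterized operator, a match either ends by $n_j$ or passes through $n_j$ in some state. Up to $n_j$ the induction hypothesis applies. From there on, the record tells whether the match can be completed as required. ∎

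*Proof of Theorem 3.* (1) Let $K=C+1$, and let $\alpha$ be arbitrary. Let $U$ be a frame of length $K$ in which all positions are idle, and let $U_b$ be one in which only the $b$-th is idle. Put $z_b=U^NU_b^\omega$, where $NK>eA$. Two words $z_b,z_{b'}$ with $b<b'$ have the same record.

The word $U_bz_b$ lies in $\mathcal L_K(\Phi_{\rm sch})$. The word $U_bz_{b'}$ does not, because the offset of the job within its frame has to increase at some point. By Lemma 7, $\psi$ does not distinguish these words.

(2) Let $\psi$ be an $(m,\varepsilon)$-approximation. Consider a word $\gamma\in\{0,1\}^k$ with exactly $C+1$ ones, and evaluate $\psi$ with $x=A=k$. Now let $U$ be a frame of length $mk$ whose idle offsets are the positions of the ones in $\gamma$. Let $U_b$ retain only the $b$-th of them, and put $z_b(\gamma)=U^{e+1}U_b^\omega$.

We claim that, for each $b$, the words $\gamma$ yielding a given record form a regular language. Write $z_b(\gamma)$ in rows of length $k$. After $(e+1)m$ rows, the suffixes repeat with a period of $m$ rows. Identifying rows accordingly leaves a fixed number of them, so a position becomes a pair of a row and a position of $\gamma$. The labels and the successor relation are MSO-definable in $\gamma$.

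An unbounded match is a path in the product of this structure with an automaton. A bounded match is such a path in two consecutive rows that does not pass the starting column in the second row. By induction on subformulas, the columns of each row at which a subformula holds are MSO-definable in $\gamma$. The same then holds for the record, which proves the claim.

Choose $S\ge1$ such that $0^S$ and $0^{2S}$ are interchangeable in all these finitely many languages. For $\gamma=(10^S)^{C+1}$, there are $b<b'$ such that $z_b(\gamma)$ and $z_{b'}(\gamma)$ have the same record. Replace the $b$-th block $0^S$ by $0^{tS}$, and let $k$ be the length of the new word $\gamma_t$. The two records are still equal.

We have $U_bz_b(\gamma_t)\in\mathcal L_{mk}(\Phi_{\rm sch})\subseteq\mathcal L_k(\psi)$. So by Lemma 7,
$$U_bz_{b'}(\gamma_t)\in\mathcal L_k(\psi)\subseteq\mathcal L_{(1+\varepsilon)mk}(\Phi_{\rm sch}).$$
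Every schedule for this word moves at some point from one of the first $b$ idle offsets to a later one. That step is longer than $mk+tS$, so $\varepsilon mk>tS$. Since $tS/k$ tends to $1$ as $t$ grows, $\varepsilon m\ge1$.

(3) Let $\mathfrak A$ guess the schedule, and tick at its elements and at all positions before the first one. Then $\mathcal L_K(\mathfrak A)=\mathcal L_{K+1}(\Phi_{\rm sch})$. Apply Theorem 2 with $M=m$, and increase its constant by one. ∎

## 5 Two Parameters

In this section we consider sentences with two variables $x$ and $y$, whose values we denote by $k_x$ and $k_y$.

**Theorem 4.** *There is an $\mathrm{MSO}_\Diamond$ sentence $\Phi$ with two variables for which there are no positive formula $\psi$ over these variables and no function $g\colon\mathbb N\to\mathbb N$ such that, for all $k_x,k_y$,*
$$\mathcal L_{k_x,k_y}(\Phi)\subseteq\mathcal L_{g(k_x),g(k_y)}(\psi)\quad\text{and}\quad\mathcal L_{k_x,k_y}(\psi)\subseteq\mathcal L_{g(k_x),g(k_y)}(\Phi).$$

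The parameter $x$ will determine which edges of a graph are present at each time. The parameter $y$ will bound the waiting time for a special edge along a walk. The proof of Theorem 2 does not carry over, because it would have to run $\mathfrak D$ on the sets of present edges, and this requires detecting that an edge is absent.

The graph has the vertices $0,1,2$, with indices taken modulo $3$. Its edge set $E$ consists of a loop $a_i$ at each vertex $i$, an edge $b_i$ from $i$ to $i+1$, and a further edge $c$ from $2$ to $0$. A *walk in* $v\in(2^E)^\omega$ is a walk in the graph whose $t$-th edge belongs to $v_t$. We identify words over $E$ with words of singletons.

Let $P=E$ and $S<L$. We encode a set of edges by a *cell*, which lists the seven edges in a fixed order. Each edge is represented by a *marker*, which is a position labeled by that edge, followed by a *gap* of unlabeled positions. The gap has length $S$ if the edge is present and $L$ otherwise. Let $\mathrm{enc}(v)$ be the concatenation of the cells of $v$.

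The sentence $\Phi$ says that there is a set $T$ consisting of one marker from each cell such that

- every element of $T$ is followed by another marker within $x$ steps,
- the edges at $T$ form a walk from vertex $0$, and
- every position is followed within $y$ steps by an element of $T$ labeled $c$.

For $S<k_x\le L$, the first condition holds exactly if only present edges are chosen.

Suppose that $\psi$ and $g$ as in the theorem exist. By monotonicity, we may assume $g(n)\ge n$.

We use a standard fact [3]. For finitely many $\omega$-regular languages, there is a congruence $\equiv$ of finite index on non-empty words such that replacing the factors of an infinite product by congruent ones preserves membership in each language. Moreover, there is a $p\ge2$ with $u^{p-1}\equiv u^{2p-1}$ for all $u$.

Our first step makes the encodings of different words directly comparable. In the *stretched encoding* $\hat v$, all gaps have length $L$, but positions have durations, similar to the costs in [17]. Positions in the gap of a present edge have duration $S/L$, and all others have duration $1$. On $\hat v$, parameterized operators bound the total duration of a match.

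**Lemma 8.** *There is an $S\ge1$ with the following property for all multiples $L>S$ of $S$, all $v$, and all $k_x,k_y>S$. If one of $\mathrm{enc}(v)$ and $\hat v$ satisfies $\psi$ under $(k_x,k_y)$, then the other does under $(4k_x,4k_y)$.*

*Proof.* The translation in Lemma 1 remains correct with durations, if $t\le s+x$ bounds the duration of $[s,t)$. Replace this atom by "$[s,t)$ contains at most one element of $T_x$", and do the same for $y$. The result defines an $\omega$-regular language of words with two sets $T_x,T_y$, and it does not refer to durations. Choose $S$ such that $\emptyset^S\equiv\emptyset^{2S}$ for this language, where the positions belong to neither set.

Call a position *stable* if it is not in the gap of a present edge. The stable positions of the two encodings correspond to each other and occur at the same integer times. Among any $S+1$ consecutive times, there is a stable one. So we can choose a set $T_x$ of stable positions, containing $0$, whose consecutive elements are between $k_x$ and $2k_x$ time units apart.

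In both encodings, an interval of duration at most $k_x$ contains at most one element of $T_x$. Conversely, an interval with at most one such element has duration at most $4k_x$. Choose $T_y$ in the same way. By the choice of $S$, either both encodings with these sets belong to the $\omega$-regular language or neither does. The claim follows by positivity. ∎

Fix this $S$, put $k_x=4g(S+1)$, and let $L\ge g(4k_x)$ be a multiple of $S$. Every stretched cell has $\lambda=7(L+1)$ positions.

For a subformula $\theta$ of $\psi$, let $\theta^\infty$ be obtained by deleting all bounds $\le y$, and evaluate it with the fixed value $k_x$. Guards are treated in the same way. The remaining bounds span boundedly many positions, so the following languages are $\omega$-regular. Here $\dagger$ is a new letter, $\langle r\rangle_{\le y}\theta$ ranges over the subformulas of $\psi$ of this form, and $o<\lambda$.

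- The words $\pi\in E^\omega$ such that $\hat\pi$ satisfies $\psi^\infty$.
- The words $\pi\in E^\omega$ such that $\langle r^\infty\rangle\theta^\infty$ holds at position $o$ of $\hat\pi$.
- The words $\rho\dagger\pi$, with $\rho\in E^+$ and $\pi\in E^\omega$, such that this diamond has a witness at position $o$ of $\widehat{\rho\pi}$ that ends within the cells of $\rho$.

From now on, let $\equiv$ and $p$ belong to these languages. Put $D=a_0^{p-1}b_0\,a_1^{p-1}b_1\,a_2^{p-1}b_2$, and let $D'$ be $D$ with its last letter replaced by $c$. We use three closed walks at vertex $0$:
$$W=a_0^p,\qquad X=D^p,\qquad Y=D^{p-1}D'.$$
A *round* is a word in $\{W,X\}^*Y$. Since $WY\equiv Y\equiv XY$, every round is congruent to $Y$.

**Lemma 9.**

1. *The stretched encoding of every infinite product of rounds satisfies $\psi^\infty$.*
2. *There is an $H\ge1$ with the following property for all $\rho\in E^+$ and all rounds $Z_i,Z_i'$. If one of the above diamonds holds at a position $o<\lambda$ of the stretched encoding of $\rho Z_1Z_2\cdots$, then in that of $\rho Z_1'Z_2'\cdots$ it has a witness at $o$ that ends within the cells of $\rho Z'_1\cdots Z'_H$.*

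*Proof.* (1) The word $\mathrm{enc}(Y^\omega)$ satisfies $\Phi$ with the value $S+1$ for $x$ and any large value for $y$. By our assumption and Lemma 8, $\widehat{Y^\omega}$ satisfies $\psi$ with $k_x$ and some value for $y$. By positivity it satisfies $\psi^\infty$. Now replace each $Y$ by a round.

(2) The diamond also holds for $\rho Y^\omega$. So for all large $H$, the word $\rho Y^H\dagger Y^\omega$ belongs to the corresponding language of the third kind. The threshold for $H$ depends only on the diamond, on $o$, and on the class of $\rho$. Hence one $H$ works in all cases. Now replace the factors $Y$ by the $Z'_i$. ∎

We now construct a word $v$ in which every walk from vertex $0$ waits long for $c$, but in which a walk can postpone the wait more often than $\psi$ can check.

A *slot* consists of $p$ consecutive letters. So $W$ takes one slot, while $X$ and $Y$ take $N=3p$ slots. Let $e$ be the nesting depth of the $y$-bounded diamonds in $\psi$, and put
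$$d=3e+2,\qquad k_y=(3H+1)Np\lambda,\qquad K=1+\max\{3NH,\ g(4k_y)\}.$$
*Phase* $j$ consists of the slots $jK,\dots,(j+1)K-1$. The first $p-1$ letters of every slot of $v$ are $\{a_0,a_1,a_2\}$. The last letter of a slot $n$ in phase $j$ is $E$, with the following omissions, where $\equiv_3$ denotes equality modulo $3$:

- if $j\le d$ and $n-2\equiv_3j$, omit $c$;
- if $j<d$, omit the loop $a_{n-j-1}$;
- if $j=d$, omit the loop $a_{n-d}$.

**Lemma 10.** *Every walk in $v$ from vertex $0$ avoids $c$ during an entire phase.*

*Proof.* A walk that is at vertex $i$ in slot $n$ is on *track* $n-i$ modulo $3$. It moves to the next track if it takes a loop at the end of the slot, and it keeps its track otherwise. In a phase $j<d$, the omissions say that $c$ cannot be taken on track $j$ and that track $j+1$ cannot be left. So a walk that starts this phase on track $j$ and takes $c$ during it starts the next phase on track $j+1$.

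The walk starts on track $0$. If it takes $c$ in each of the phases $0,\dots,d-1$, then it starts phase $d$ on track $d$. There it can neither take $c$ nor leave the track. ∎

A *route from slot $n$* is an infinite product of rounds that can be read in $v$ from the beginning of slot $n$. Its *stops* are the slots in which its factors $W$, $X$ and $Y$ begin. The definition of $v$ gives three rules.

- $X$ can be read from every slot.
- $Y$ can be read from $n$ unless its last slot $n+N-1$ lies in a phase $j\le d$ with $n\equiv_3j$.
- $W$ can be read from a slot $n$ in a phase $j<d$ unless $n\equiv_3j+1$.

Call a slot *safe* if it has a route in $(Y+WY)^\omega$. All stops of such a route are safe. For $i\le e$, let $M_i$ be the set of slots that are safe or lie in a phase $j\le3i+2$.

**Lemma 11.** *There is a route from slot $0$ with all stops in $M_0$. For $i<e$, every slot in $M_i$ has a route with all stops in $M_{i+1}$ whose first $H$ rounds take at most $3NH$ slots.*

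*Proof.* We first show, by downward induction on $j\le d$, that every slot $n$ in phase $j$ with $n\equiv_3j-1$ is safe. For $j=d$, we can read $Y^\omega$. For $j<d$, read $Y$ as long as the next stop remains in phase $j$, and then read $WY$. This last $Y$ starts in a slot $\equiv_3j$ and ends in phase $j+1$, so it can be read. The next stop lies in phase $j+1$ and is $\equiv_3j$, so it is safe.

It follows that every slot $n$ in a phase $j\le d-2$ has a route whose stops are safe or lie in phases at most $j+2$. Indeed, reading $X$ repeatedly preserves the residue of $n$ and skips no phase. One of the phases $j'\in\{j,j+1,j+2\}$ satisfies $n\equiv_3j'-1$, and a stop in that phase is safe. In particular, this proves the first claim.

The second claim is clear for safe slots. For the others, we show that one of the rounds $Y$, $XY$, $XXY$, $XWY$ can be read from $n$, provided that the $3N$ slots from $n$ on precede phase $d$. If the first three cannot be read, then each of the slots $n+N-1$, $n+2N-1$, $n+3N-1$ lies in a phase $\equiv_3n$. Since $K>3N$, this is the same phase for all three. It also contains the slots $n+N$ and $n+2N$, so the rules allow $XWY$.

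Each of these four rounds takes at most $3N$ slots. Starting in a phase $j\le3i+2\le d-3$, we can therefore read $H$ rounds within $3NH<K$ slots, and we arrive in a phase at most $j+1\le d-2$. We continue with a route from the second paragraph. All stops are safe or lie in phases at most $j+3\le3(i+1)+2$. ∎

*Proof of Theorem 4.* We align a route $\pi$ from slot $n$ with $v$ by prefixing $n$ slots of arbitrary edges. These do not affect truth values from slot $n$ on. The words $\hat\pi$ and $\hat v$ have the same labels. From slot $n$ on, the duration of each position in $\hat v$ is at most its duration in $\hat\pi$.

Consider an occurrence $\theta$ of a subformula of $\psi$ in which $y$-bounded diamonds are nested at most $e-i$ deep. Let $\pi$ be a route from slot $n$ with all stops in $M_i$, and let $z$ be a position in or after that slot. We claim:

> If the occurrence lies inside an even number of box guards and $\theta^\infty$ holds at $z$ in $\hat\pi$, then $\theta$ holds at $z$ in $\hat v$ under $(k_x,k_y)$. If the number is odd, the converse implication holds.

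We use induction on $\theta$, simultaneously for all $i\le e$, $\pi$ and $z$. Literals have the same values in both words. Boolean and unparameterized operators are monotone in their arguments and tests, except that a box is antitone in its tests, where the parity changes. Parameterized diamonds occur only with even parity. For an $x$-bounded diamond, a witness in $\hat\pi$ is a witness in $\hat v$, by the induction hypothesis and the comparison of durations.

Now let $\theta=\langle r\rangle_{\le y}\theta'$, so that $i<e$. The position $z$ lies in the cell of some letter of a factor $W$, $X$ or $Y$ of $\pi$. Let $\rho$ be the part of this factor from that letter on. Let $\pi'$ follow $\pi$ until the end of the factor, and then continue with the route that Lemma 11 provides for the next stop. All stops of $\pi'$ lie in $M_{i+1}$.

After $\rho$, both routes are products of rounds. By Lemma 9.2, the formula $\theta^\infty$ has a witness at $z$ in $\widehat{\pi'}$ that ends within $\rho$ and the next $H$ rounds. These take at most $N+3NH$ slots, so the witness has at most $k_y$ positions. Apply the induction hypothesis, for $\pi'$ and $i+1$, to $\theta'$ and to the tests of $r$. It shows that the same interval is a witness for $\theta$ in $\hat v$. This proves the claim.

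Apply the claim to $\psi$ and to the route from slot $0$ given by Lemma 11. By Lemma 9.1, $\hat v$ satisfies $\psi$ under $(k_x,k_y)$. By Lemma 8 and our assumption, $\mathrm{enc}(v)$ satisfies $\Phi$ under $(g(4k_x),g(4k_y))$.

Since $g(4k_x)\le L$, the set $T$ describes a walk in $v$ from vertex $0$. Since $g(4k_y)<K$, this walk takes $c$ in every phase. This contradicts Lemma 10. ∎

## 6 Conclusion

We determined how much of the expressive completeness of LDL carries over to its parametric extension. With one parameter, positive PLDL captures $\mathrm{MSO}_\Diamond$ up to a change of the time unit and an arbitrarily small relative error, and on finite words it defines exactly the regular temporal cost functions. Exact completeness fails. With two parameters, positive PLDL is incomplete even up to an arbitrary distortion.

We made no attempt to keep the formulas in Theorem 2 small, and it would be useful to know the true cost of this translation. It also remains open whether one can decide which two-parameter sentences are expressible in positive PLDL up to distortion. Finally, one may look for a small extension of PLDL that is complete for any number of parameters and retains the complexity of model checking and realizability established in [7]. Allowing bounds on subexpressions of guards is a natural candidate.
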